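# Resampling marked point processes without mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consistency of the spatial block bootstrap is usually derived from a mixing condition. We show that in dimension $d\ge2$ it follows from the central limit theorem itself. Consider a marked point process with a constant mean mark, intensity bounded above and below, integrable covariances and nondegenerate variance. It suffices that the sample mean be asymptotically normal, uniformly in location, over the dilations of one convex window and of the windows obtained by attaching at most four small boxes to it. We assume no mixing, no joint convergence, no Poisson structure and no moment beyond the second. For stationary processes in dimension $d\ge7$, normality over all convex windows suffices. Normality over all axis-parallel rectangles suffices in no dimension: under that hypothesis no estimator of the asymptotic variance is always consistent.

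*AMS subject classifications:* primary 62G09; secondary 62M30, 60G55, 60F05.

*Keywords and phrases:* Block bootstrap, central limit theorem, convex windows, marked point processes, random fields, white noise.

## 1 Introduction and notation

Suppose that real marks $X_i$ are attached to random points $t_i\in\mathbb R^d$, and that we observe the pairs $(t_i,X_i)$ with $t_i$ in a compact window $K$. Let $N(A)$ be the number of points in $A$, let $\Xi(A)$ be the sum of their marks, and let $|A|$ denote volume. We want confidence intervals for the mean mark $\mu$ based on $\bar X_K=\Xi(K)/N(K)$, where $0/0=0$. We write
$$M=\Xi-\mu N,\qquad M(f)=\int f\,dM .$$

In the model of Karr (1986), $X_i=X(t_i)$, where $X$ is a stationary random field with covariance function $R$ and $N$ is an independent homogeneous Poisson process. Karr obtained the asymptotic normality of $\bar X_K$ from integrability of $R$ and the hypothesis
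$$|K|^{-1/2}\int_K(X(t)-\mu)\,dt\Rightarrow \mathcal N\Big(0,\int R\Big)\tag{1}$$
for convex $K$ whose inradius tends to infinity. To use this result one must estimate $\int R$. Politis, Paparoditis and Romano (1997) introduced block and circular bootstraps for this purpose. They proved consistency by adding to Karr's hypotheses a polynomial mixing rate and more than six moments. They also remarked that asymptotic normality is in effect a prerequisite for their method. We ask whether it is sufficient.

For independent data the answer is essentially yes; see Giné and Zinn (1989) and Mammen (1992). For dependent data the closest results are those of Radulović (1996) and Tewes, Politis and Nordman (2019). They pass from the central limit theorem and uniform integrability to the block bootstrap for strongly mixing sequences. The spatial theorem of the latter paper uses $2+\delta$ moments and a mixing rate. Mixing also underlies the later work on irregularly spaced data, for example Politis and Sherman (2001), Lahiri and Zhu (2006), Heinrich, Lück and Schmidt (2012), and Kurisu, Kato and Shao (2024).

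The difficulty is that the bootstrap needs different blocks to act as replicates, while a central limit theorem describes one window at a time. We show that for $d\ge2$ the required information about different blocks can be recovered by varying the shape of that one window.

Section 2 states the assumptions. Section 3 gives the bootstrap theorem for $d\ge2$, and Section 4 treats convex and rectangular windows. Section 5 contains concluding remarks, and the proofs are in Section 6.

## 2 Some background and a lemma on Poisson sampling

Stationarity is assumed only where stated, and marks may depend on points. We work under the following second-order condition.

**(C)** For bounded $A$, the sum $\sum_{t_i\in A}(1+|X_i|)$ is square integrable, $EM(A)=0$, and $EN(A)=\Lambda(A)=\int_A\lambda$, with $\lambda$ bounded above and away from zero. For $Z=M$ and $Z=N$,
$$\operatorname{Cov}(Z(f),Z(g))=\int fg\,a_Z+\iint f(s)g(t)\,c_Z(s,t)\,ds\,dt,$$
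where $a_Z$ is bounded and $|c_Z(s,t)|\le c_0(s-t)$ for an integrable function $c_0$.

Call a bounded Borel set $A$ a *normal window* if, for every real $u$,
$$\sup_y\Big|E\exp\{iur^{-d/2}M(y+rA)\}-\exp\{-\tfrac12u^2r^{-d}\operatorname{Var}M(y+rA)\}\Big|\to0\quad\text{as }r\to\infty .$$
For a stationary process this is the ordinary central limit theorem for $\bar X_{rA}$. Translates and dilates of normal windows are normal.

A *convex body* is a compact convex set with nonempty interior. A *box* is a closed rectangular parallelepiped of any orientation, and a *rectangle* is an axis-parallel box. Our main assumption is the case $m=4$ of the following.

**(A$_m$)** There are a convex body $K_0$ and an $\varepsilon>0$ with this property. Whenever $0\le k\le m$ and $C_1,\dots,C_k$ are disjoint boxes of diameter less than $\varepsilon$, each meeting the interior of $K_0$, the set $K_0\cup C_1\cup\dots\cup C_k$ is a normal window.

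These windows are connected, depend on finitely many parameters, and can be taken arbitrarily close to $K_0$. Standard spatial central limit theorems cover all sequences of sets with negligible boundary, so for a stationary process they give (A$_m$) for every $m$ when applied to the totals of $M$ over unit cells. Examples are the theorem of Bolthausen (1982) under mixing and that of El Machkouri, Volný and Wu (2013) without it.

In Karr's model the assumptions can be checked on the field, by his conditioning argument.

**Lemma 1** *Let $X$ be a measurable, stationary, square integrable field with $\int|R|<\infty$. Sample it at an independent Poisson process whose intensity $\lambda$ is bounded above and away from zero. Assume that $X$ is ergodic, and weakly mixing if $\lambda$ is not constant. Put $J_K=\int_K(X-\mu)\lambda$. Then (C) holds and $\operatorname{Var}M(K)=\operatorname{Var}J_K+R(0)\Lambda(K)$. If $|K\triangle(K+t)|=o(|K|)$ for every $t$, then*
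$$Ee^{iuM(K)/\sqrt{|K|}}-e^{-u^2R(0)\Lambda(K)/(2|K|)}\,Ee^{iuJ_K/\sqrt{|K|}}\to0 .$$

## 3 Block and circular bootstrap without mixing

Limits are taken along a deterministic sequence of windows $K$ and blocks $B$ satisfying the next condition.

**(B)** $B$ is a convex body containing the origin, its diameter $b$ tends to infinity, and $|B|/b^d$ is bounded away from zero. For every fixed $L$, the $Lb$-neighborhood of $\partial K$ has volume $o(|K|)$. The ratio $\operatorname{Var}M(K)/|K|$ is bounded away from zero.

For $K=rK_0$, this permits every block size with $b\to\infty$ and $b/r\to0$. The blocks are drawn as in Politis, Paparoditis and Romano (1997).

- For the block bootstrap, let $B(y)=B+y$ and $K^\circ=\{y:B+y\subset K\}$. For the circular bootstrap, $K$ and $B$ are rectangles, $K^\circ=K$, and $B(y)$ is $B+y$ reduced modulo $K$.
- Put $l=\lfloor|K|/|B|\rfloor$ and draw $Y_1,\dots,Y_l$ independently and uniformly from $K^\circ$. Write $P^*$ and $E^*$ for probability and expectation given the data.
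- Compute the mean of all resampled marks, and its centering:
$$\bar X^*=\frac{\sum_i\Xi(B(Y_i))}{\sum_iN(B(Y_i))},\qquad \mu^*=\frac{E^*\Xi(B(Y_1))}{E^*N(B(Y_1))}.$$

The asymptotic variance of $\sqrt{|K|}(\bar X_K-\mu)$ and its estimator are
$$\tau^2=\frac{|K|\operatorname{Var}M(K)}{\Lambda(K)^2},\qquad 
\hat\tau^2=\frac{|K|^2}{N(K)^2|B|}\,E^*\big[(\Xi-\mu^*N)(B(Y_1))^2\big].$$

**Theorem 1** *Let $d\ge2$ and assume (C), (A$_4$) and (B). Then, for either bootstrap, $\hat\tau^2/\tau^2\to1$ in probability and*
$$\sup_x\Big|P^*\big(\sqrt{|K|}(\bar X^*-\mu^*)\le x\big)-\Phi(x/\tau)\Big|\xrightarrow{P}0 .$$
*Consequently*
$$\sup_x\Big|P^*\big(\sqrt{|K|}(\bar X^*-\mu^*)\le x\big)-P\big(\sqrt{|K|}(\bar X_K-\mu)\le x\big)\Big|\xrightarrow{P}0\tag{2}$$
*if and only if $\sqrt{|K|}(\bar X_K-\mu)/\tau\Rightarrow\mathcal N(0,1)$. In particular, (2) holds when $K=rA$ for a normal window $A$, such as $K_0$.*

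**Remark 1** The proof is a fourth-moment calculation, although the data need only have two moments. It takes place in subsequential scaling limits, where normal windows carry exactly Gaussian variables.

**Theorem 2** *Let $d\ge2$, and assume (C) and (A$_m$) for every $m$. Then every bounded Borel set is a normal window. Moreover, as $r\to\infty$ with $y$ varying arbitrarily, every finite-dimensional subsequential limit of $A\mapsto r^{-d/2}M(y+rA)$ is Gaussian, with independent values on disjoint sets.*

**Remark 2** Theorem 2 is a Gaussian relative of Rényi's (1967) characterization of the Poisson process by its one-dimensional distributions.

## 4 Convex and rectangular windows

The windows in (A$_4$) need not be convex, so Karr's hypothesis (1) does not cover them. In high dimension they can be dispensed with.

**Theorem 3** *Let $d\ge7$ and let the marked point process be stationary. Assume (C) and (B), and suppose that every convex body is a normal window. Then the conclusions of Theorem 1 hold.*

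**Corollary 1** *In Karr's model, let $X$ be measurable, ergodic and square integrable, with $\int|R|<\infty$ and $R(0)>0$, and assume (B). Suppose that (1) holds along $K=rA$ either*

*(i) for every window $A$ in (A$_4$), with $d\ge2$; or*

*(ii) for every convex body $A$, with $d\ge7$.*

*Then the conclusions of Theorem 1 hold. They also hold with $\bar X^*$, $\mu^*$, $\hat\tau^2$ replaced by $\tilde X^*=l^{-1}\sum_i\bar X_{B(Y_i)}$, $E^*\tilde X^*$, $|K|\operatorname{Var}^*\tilde X^*$.*

Here $\tilde X^*$ is the average of block means used by Politis, Paparoditis and Romano. Thus, for ergodic fields and $d\ge7$, their bootstrap is valid under Karr's hypotheses with no mixing condition.

Some supply of nonrectangular windows is essential, whatever method is used. Let $\mathcal R_d$ be the class of measurable, stationary, ergodic fields on $\mathbb R^d$ that have mean zero, all moments and a Schwartz covariance function, and that satisfy (1) along all sequences of rectangles whose shortest side tends to infinity. Under unit-rate Poisson sampling, Lemma 1 gives $\sqrt{|K|}\,\bar X_K\Rightarrow\mathcal N(0,\sigma^2)$ along such rectangles, where $\sigma^2=\int R+R(0)$.

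**Theorem 4** *For any $d\ge1$ and any sequence of bounded windows $K_n$, no estimator based on the marked sample in $K_n$ converges in probability to $\sigma^2$ for every field in $\mathcal R_d$.*

**Remark 3** Hence (A$_4$) cannot be replaced by (A$_0$) in Theorem 1. The restriction $d\ge2$ is also needed, since on the line all the windows in (A$_m$) are intervals. The construction is in the spirit of the weak Brownian motions of Föllmer, Wu and Yor (2000). It ends with a diagonal argument of the kind used by Ornstein and Weiss (1990).

## 5 Concluding remarks

- We have not decided whether Theorem 3 holds for $2\le d\le6$. The obstacle is the identity
$$\iint\prod_{j=0}^3 1_A(x+jh)\,dx\,dh=3^{-d}|A|^2,$$
valid for convex $A$. On convex windows, fourth-order correlation along lines can therefore cancel the kurtosis caused by a random variance. Lemma 5 rules this out for $d\ge7$.
- Normality on the windows of Theorems 1 and 3 does not force a noise to be jointly Gaussian. Cut a cube into $n^d$ cells, take the sign of one Haar coefficient of white noise in each cell, and condition the product of the signs to be $1$. For large $n$, any union of five convex sets contains or misses some cell. The product of the signs is then independent of the noise on that union, so the conditioning leaves its law unchanged.
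- The hypotheses are qualitative, and we obtain no rate of convergence and no guidance on the choice of $b$.

## 6 Technical proofs

We write $\|f\|$ for the norm of $L^2(\mathbb R^d)$, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $f_z=f(\cdot-z)$. Sets are identified with their indicators. A *test function* is an element of $C_c^\infty$.

**Proof of Lemma 1.** Put $\xi=X-\mu$. Condition (C) holds with $a_M=R(0)\lambda$, $c_M(s,t)=\lambda(s)\lambda(t)R(s-t)$, $a_N=\lambda$ and $c_N=0$. This gives the variance formula. Given $X$, the characteristic function of $M(K)/\sqrt{|K|}$ is the exponential of
$$\int_K\big(e^{iu\xi/\sqrt{|K|}}-1\big)\lambda=\frac{iuJ_K}{\sqrt{|K|}}-\frac{u^2}{2|K|}\int_K\xi^2\lambda+o_P(1).$$
The remainder has mean modulus at most $CE[\xi^2\min(1,|\xi|/\sqrt{|K|})]$. It remains to see that $|K|^{-1}\int_K(\xi^2-R(0))\lambda\to0$ in $L^1$. For constant $\lambda$ this is the mean ergodic theorem. In general, truncate $\xi^2$ and use the fact that, under weak mixing, the averages of its absolute covariances tend to zero. ∎

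### 6.1 Scaling limits

Put $v(s)=a_M(s)+\int c_M(s,t)\,dt$, a bounded function. By (C),
$$\operatorname{Var}M(f)+\operatorname{Var}N(f)\le C\|f\|^2,\qquad
\Big|\operatorname{Var}M(A)-\int_Av\Big|\le\int c_0(u)\,|A\setminus(A+u)|\,du .\tag{3}$$
Define $W_{b,y}(f)=b^{-d/2}\int f((t-y)/b)\,M(dt)$, extended to $f\in L^2$ by (3).

**Lemma 2** *Assume (C), and either (A$_1$) or that all convex bodies are normal. Every sequence $W_{b_n,y_n}$ with $b_n\to\infty$ has a subsequence whose finite-dimensional laws converge to those of a centered linear process $W$ on $L^2$, called a scaling limit, such that:*

*(i) $W(A)$ is normal for every normal window $A$;*

*(ii) $\|W(P)\|_p\le C_ps^{d/2}$ for all $p<\infty$ and all boxes $P$ of a fixed orientation and diameter at most $s$, with $C_p$ the same for all scaling limits;*

*(iii) $W_{b_n,y_n}(f)^2$ is uniformly integrable along the subsequence for every $f\in L^2$, and $EW(f)W(g)=\int fg\,\bar v$ for a function $0\le\bar v\le\sup|v|$.*

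**Proof.** By (3), tightness on a countable dense set gives a subsequential limit $W$ with $\|W(f)\|_2\le C\|f\|$. We may also assume that $v(y_n+b_n\cdot)\to\bar v$ weak-$*$ in $L^\infty$. The covariances of $W_{b_n,y_n}$ then converge to $\int fg\,\bar v$. For test functions this follows from (C) by dominated convergence, and it extends to $L^2$ by (3). So a normal window has $W(A)\sim\mathcal N(0,\int_A\bar v)$. Since second moments converge to that of the limit, $W_{b_n,y_n}(A)^2$ is uniformly integrable.

If convex bodies are normal, so are boxes. Under (A$_1$) we use the following construction. Fix orthonormal coordinates with last basis vector $e$. Choose $z\notin K_0$ and $0<\eta<\varepsilon/2$ with $z-\eta e\in\operatorname{int}K_0$. Given a ball $O$ with center $x$ and radius $s$, put
$$D=x+r(K_0-z),\qquad r=cs .$$
If the constant $c$ is large, $D$ misses $O$ and contains $O-\eta re$ in its interior. Let $h_0$ be the last coordinate of $x-\eta re$. For a box $P=F\times[h,h']\subset O$, the *columns*
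$$C=F\times[h_0,h],\qquad C'=F\times[h_0,h']$$
meet $\operatorname{int}D$ and have diameter less than $\varepsilon r$. Thus $D\cup C$ and $D\cup C'$ are normal windows of volume $O(s^d)$, and almost everywhere
$$1_P=1_{D\cup C'}-1_{D\cup C}=1_{C'\setminus D}-1_{C\setminus D}.\tag{4}$$

This proves (ii). The functions $f$ for which $W_{b_n,y_n}(f)^2$ is uniformly integrable form a closed subspace of $L^2$. It contains all boxes, which proves (iii). ∎

We shall often use a consequence of Hölder's inequality: if $f_j\to f$ in $L^2$ and $W(f_j)$ is bounded in every $L^p$, then $W(f_j)\to W(f)$ in every $L^p$. It applies to mollifications of $f$ whenever the variables $W(f_z)$ are bounded in every $L^p$.

On a cube $Q$ with lowest corner $x_Q$, a test function satisfies
$$f(x)=\sum_{S\subset\{1,\dots,d\}}\int\partial_Sf\big(u_S,(x_Q)_{S^c}\big)\prod_{i\in S}1\{u_i\le x_i\}\,du_S ,\tag{5}$$
where $\partial_S=\prod_{i\in S}\partial_i$. This writes $f1_Q$ as an integral of indicators of boxes. Hence, for axis-parallel $Q$ of side $s\le1$,
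$$\|W(f1_Q)-f(x_Q)W(Q)\|_p\le C_{p,f}\,s^{d/2+1},\qquad \|W(f)\|_p\le C_{p,f}.\tag{6}$$
The constants are the same for all translates of $f$ and all scaling limits.

Say that points are *in convex position* if they are distinct vertices of their convex hull.

**Lemma 3** *Let $W$ be a scaling limit and let $f_1,\dots,f_k$ be test functions, $k\ge2$. Then $E\prod_iW(f_i)=0$ in each of the following cases:*

*(a) $d\ge2$, (A$_k$) holds, and the supports are disjoint;*

*(b) all convex bodies are normal, and every choice of points $x_i\in\operatorname{supp}f_i$ is in convex position.*

**Proof.** For any numbers $Z_0,\dots,Z_k$,
$$k!\prod_{i=1}^kZ_i=\sum_{S\subset\{1,\dots,k\}}(-1)^{k-|S|}\Big(Z_0+\sum_{i\in S}Z_i\Big)^k.\tag{7}$$
Suppose that each $Z_0+\sum_{i\in S}Z_i$ is centered normal, with variance affine in the indicator vector of $S$. Its $k$th moment is then a polynomial of degree less than $k$ in that vector. The alternating sum annihilates such polynomials, so $E\prod_iZ_i=0$.

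Fix $x_i\in\operatorname{supp}f_i$. We find parallelepipeds $U_i$ centered at $x_i$ such that
$$E\prod_iW(P_i)=0\tag{8}$$
for all parallelepipeds $P_i\subset U_i$ with faces parallel to those of $U_i$.

(a) Since $d\ge2$, some direction $e$ is parallel to none of the differences $x_i-x_j$. In coordinates with last vector $e$, take small cubes $U_i$ with disjoint projections along $e$. Apply the construction in Lemma 2 to a ball containing them all. Columns $C_i$ belonging to different cubes are disjoint, so every $D\cup\bigcup_{i\in S}C_i$ is normal. Thus (7) applies with $Z_0=W(D)$ and $Z_i=W(C_i\setminus D)$. Multilinearity and (4) give (8).

(b) For each $i$, choose linearly independent functionals $u_{i1},\dots,u_{id}$, each maximized over $\{x_1,\dots,x_k\}$ only at $x_i$. Let $D$ be the closed $\eta$-neighborhood of the convex hull of these points. Put
$$U_i=\{x:|u_{ia}(x-x_i)|\le\kappa\ \forall a\},\qquad C_i(\theta)=\{x:u_{ia}(x-x_i)\le\theta_a\ \forall a\},\quad\theta\in[-\kappa,\kappa]^d .$$
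As $\eta,\kappa\to0$, the sets $E_i(\theta)=D\setminus C_i(\theta)$ shrink to $x_i$ uniformly in $\theta$. Choose $\eta$ and then $\kappa$ so small that these sets are disjoint for different $i$, and $U_i\subset D$.

Removing any of $E_1(\theta^1),\dots,E_k(\theta^k)$ from $D$ leaves a convex set. So (7) applies with $Z_0=W(D)$ and $Z_i=-W(E_i(\theta^i))$. By inclusion–exclusion, $1_{P_i}$ is almost everywhere a signed sum of $2^d$ functions $1_{C_i(\theta)}$, with signs adding to zero. Multiplying by $1_D$ makes it a signed sum of functions $1_{E_i(\theta)}$, and (8) follows.

By (5), in coordinates adapted to $U_i$, (8) extends to test functions supported in the $U_i$. The product of the supports of the $f_i$ is compact, so sufficiently fine partitions of unity finish the proof. ∎

### 6.2 Proofs of Theorems 1 and 2

For numbers $z_j$, let $p_k=\sum_jz_j^k$, and let $e_k$ be the $k$th elementary symmetric polynomial. Define Hermite polynomials by $e^{ux-u^2a/2}=\sum_kH_k(x;a)u^k/k!$. By Newton's identities,
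$$k!\,e_k=H_k(p_1;p_2)+(\text{terms containing some }p_j\text{ with }j\ge3).\tag{9}$$
This use of symmetric polynomials is familiar from Rubin and Vitale (1980).

**Lemma 4** *Let $d\ge2$ and assume (C) and (A$_m$) with $m\ge4$. For every scaling limit $W$ and all test functions $f,g$,*
$$EH_k\Big(W(f);\int f^2\bar v\Big)=0\qquad(1\le k\le m),$$
*and $\operatorname{Cov}(W(f)^2,W(g)^2)=0$ if $f$ and $g$ have disjoint supports.*

**Proof.** Lemma 3(a) extends to functions $f_i1_{Q_i}$, where the $Q_i$ are nonoverlapping dyadic cubes: shrink the cubes, mollify, and use (6).

*Step 1: the quadratic variation exists.* Put $q_n=W(Q)^2/|Q|$ on each dyadic cube $Q$ of side $2^{-n}$. Then $\|q_n(x)\|_p\le C_p$. For a dyadic cube $P$ and large $k\le n$,
$$\int_P(q_k-q_n)=\sum_Q\Delta_Q,\qquad \Delta_Q=\int_Q(q_k-q_n)=\sum_{Q'\ne Q''}W(Q')W(Q'').$$
Here $Q$ runs over the cubes of side $2^{-k}$ in $P$, and $Q',Q''$ over those of side $2^{-n}$ in $Q$. The $\Delta_Q$ are orthogonal by Lemma 3, and $\|\Delta_Q\|_2\le C|Q|$. The sum therefore has second moment at most $C|P|2^{-kd}$.

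So $\int_Pq_n$ is Cauchy in $L^2$. Let $q$ be a weak limit point of $q_n$ in $L^2_{\rm loc}(\Omega\times\mathbb R^d)$, and write $q(g)=\int gq$. For bounded, compactly supported $g$, approximation by step functions shows that $\int gq_n\to q(g)$ in every $L^p$. Also $\|q(g)\|_p\le C_p\int|g|$ and $Eq=\bar v$.

*Step 2: moment identities.* Apply (9) to $z_Q=W(f1_Q)$, with $Q$ of side $2^{-n}$. We have $p_1=W(f)$. By (6), $p_2\to q(f^2)$ and $p_j\to0$ for $j\ge3$, in every $L^p$. Since $Ee_k=0$ for $k\le m$,
$$EH_k(W(f);q(f^2))=0.\tag{10}$$
Put $h(f)=W(f)^2-q(f^2)$, the limit of $2e_2$. Lemma 3 and the case $k=4$ of (10) give
$$E\,h(f)h(g)=0\ \text{ for disjoint supports},\qquad EW(f)^4=6E\,h(f)q(f^2)+3E\,q(f^2)^2 .\tag{11}$$
By mollification, (11) also holds for indicators of the sets $A_y=y+rK_0$.

*Step 3: $q$ is not random.* Let $\bar v_r(y)$ and $\bar q_r(y)$ be the averages of $\bar v$ and $q$ over $A_y$, and let $h_r(y)=h(1_{A_y})/|A_y|$. Since $W(A_y)$ is normal, (11) becomes
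$$3\bar v_r(y)^2=6E\,h_r(y)\bar q_r(y)+3E\,\bar q_r(y)^2 .$$
Integrate over $y$ in a cube $P$, and let $r\to0$. By continuity of translation, $\bar v_r\to\bar v$ and $\bar q_r\to q$ strongly in $L^2(\Omega\times P)$.

The variables $h_r(y)$ are bounded in $L^2$, and $h_r(y)$, $h_r(y')$ are orthogonal when $|y-y'|>Cr$. Hence $\|\int_Pgh_r\|_2=O(r^{d/2})$ for bounded $g$, and $h_r\to0$ weakly in $L^2(\Omega\times P)$. The middle term vanishes in the limit, leaving
$$\int_P\bar v^2=\int_PEq^2 .$$
Since $Eq=\bar v$, we conclude that $q=\bar v$. The lemma now follows from (10) and (11). ∎

**Proof of Theorem 2.** By Lemma 4, $W(f)$ has normal moments for every test function $f$. By linearity and continuity, $W$ is a Gaussian process with covariance $\int fg\,\bar v$. Every sequence $W_{b_n,y_n}$ has a subsequence with such a limit, and the variances converge along it. ∎

**Proof of Theorem 1.** Put $U(y)=M(B(y))/\sqrt{|B|}$ and $U=U(Y_1)$. We first show that
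$$E^*U^2-\operatorname{Var}M(K)/|K|\to0,\qquad E^*\big[U^2\,1\{|U|>\eta\sqrt l\}\big]\to0\quad(\eta>0),\tag{12}$$
both in $L^1$. Wrapped blocks form a vanishing fraction of all blocks, and $EU(y)^2\le C$ by (3). So for (12) we need only consider the block bootstrap.

It suffices to find, in any subsequence, a further one along which (12) holds. By Blaschke's selection theorem we may assume that $|B/b|^{-1/2}1_{B/b}\to f$ in $L^2$. Then $\sup_y\|U(y)-W_{b,y}(f)\|_2\to0$. Condition (B) forces $l\to\infty$. The second part of (12) follows from Lemma 2(iii), applied at points $y$ that nearly maximize the truncated moment.

For the first part we use the following property. For each $\eta>0$ there is a finitely supported probability measure $\pi$ such that
$$E\Big|\int\big(W(f_z)^2-EW(f_z)^2\big)\,\pi(dz)\Big|\le\eta\tag{13}$$
for every scaling limit $W$ along our sequence of block sizes. To prove it, take a test function $g$ close to $f$, and let $\pi$ be uniform on $J$ points for which the $g_z$ have disjoint supports. By Lemma 4 and (6), the left side is at most $C\|f-g\|(\|f\|+\|g\|)+C_gJ^{-1/2}$.

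Let $G(y)=W_{b,y}(f)^2-EW_{b,y}(f)^2$. By (B), $|K^\circ\triangle(K^\circ+bz)|=o(|K^\circ|)$ for each $z$. Therefore
$$E\Big|\frac1{|K^\circ|}\int_{K^\circ}G\Big|\le\sup_yE\Big|\int G(y+bz)\,\pi(dz)\Big|+o(1).$$
Now $W_{b,y+bz}(f)=W_{b,y}(f_z)$. Choose nearly maximizing points $y$ and pass to a scaling limit. Uniform integrability and (13) bound the upper limit of the right side by $\eta$. Thus $E^*U^2-EE^*U^2\to0$ in $L^1$.

To identify the mean, put $w(t)=|B|^{-1}\int_{K^\circ}1\{t\in B(y)\}\,dy$. Then $0\le w\le1_K$ and $\int w=|K^\circ|\sim|K|$. By (3),
$$EE^*U^2=\frac1{|K^\circ|}\int wv+o(1)=\frac{\operatorname{Var}M(K)}{|K|}+o(1).$$
This proves (12).

What remains is the usual passage from the variance to the distribution; compare Theorem 2 of Tewes, Politis and Nordman (2019). For either bootstrap, (3) gives
$$\frac{N(w)}{\Lambda(K)}\xrightarrow{P}1,\qquad\frac{N(K)}{\Lambda(K)}\xrightarrow{P}1,\qquad E^*N(B(Y_1))^2=O_P(|B|^2).$$
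With probability tending to one, $\mu^*-\mu=M(w)/N(w)=O_P(|K|^{-1/2})$. Hence $\hat U(y)=(\Xi-\mu^*N)(B(y))/\sqrt{|B|}$ satisfies $E^*\hat U=0$ and $E^*(\hat U-U)^2=O_P(|B|/|K|)$. So (12) holds in probability for $\hat U$, which gives $\hat\tau^2/\tau^2\to1$.

The sum $\sum_iN(B(Y_i))$ has conditional mean $\Lambda(K)(1+o_P(1))$ and conditional variance $o_P(|K|^2)$. Apply Lindeberg's theorem to the numerator of
$$\sqrt{|K|}(\bar X^*-\mu^*)=\frac{\sqrt{|K||B|}\,\sum_i\hat U(Y_i)}{\sum_iN(B(Y_i))}.$$
This gives the normal approximation, and the statements about (2) follow. ∎

Apart from Lemma 2, this proof used (A$_4$) only to establish (13).

### 6.3 Proofs of Theorem 3 and Corollary 1

Let $W$ be a scaling limit under the hypotheses of Theorem 3. It is stationary, so $\bar v$ is constant. If $\bar v=0$ then (13) is trivial, so we normalize to $\bar v=1$.

For $x,h\in[0,1]^{d-1}$, $0<\delta<1$ and an interval $I$, define a convex tube and its standardized mass by
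$$T(I)=\{(z,t):t\in I,\ z-x-th\in[-\delta/2,\delta/2]^{d-1}\},\qquad Z(I)=\delta^{-(d-1)/2}W(T(I)).$$
Then $Z(I)\sim\mathcal N(0,|I|)$.

**Lemma 5** *If $d\ge7$ and $I_1,\dots,I_4$ are nonoverlapping bounded intervals, then $\iint E\prod_iZ(I_i)\,dx\,dh\to0$ as $\delta\to0$.*

Four pieces of one tube are not in convex position, so Lemma 3 does not apply to them. Two applications of the Cauchy–Schwarz inequality, as in Gowers (1998), replace them by eight pieces that are.

**Proof.** Trimming a length $\eta$ from an interval changes $Z(I)$ by $O(\sqrt\eta)$ in $L^4$. We may therefore assume that $I_1<I_2<I_3<I_4$ are compact and disjoint.

Let $P=[-\delta/2,\delta/2]^{d-1}\times[0,\eta\delta]$ and $w(p)=W(P+p)/\sqrt{|P|}$, a standard normal variable. Put
$$\tilde Z(I)=(\eta\delta)^{-1/2}\int_Iw(x+th,t)\,dt .$$
This is the average of $\delta^{-(d-1)/2}W(T(I)+(0,u))$ over $0\le u\le\eta\delta$. Hence $\tilde Z(I)-Z(I)$ is $O(\sqrt\eta)$ in $L^2$ and bounded in $L^8$. It tends to zero in $L^4$ as $\eta\to0$, uniformly in $x,h,\delta$. It is thus enough to prove the lemma for fixed $\eta$, with $\tilde Z(I_1),\tilde Z(I_4)$ in place of $Z(I_1),Z(I_4)$.

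For $t\in I_1$ and $t'\in I_4$, change variables to $a=x+th$ and $c=x+t'h$. The Jacobian is bounded above and below, and $a,c$ lie in a fixed ball of $\mathbb R^{d-1}$, over which all integrals below are taken. Let $G(a,c)=Z(I_2)Z(I_3)$, with $G=0$ when $(x,h)$ is outside its range. The quantity to be estimated is at most
$$\frac C{\eta\delta}\,\sup_{t,t'}E\Big|\iint w(a,t)\,w(c,t')\,G(a,c)\,da\,dc\Big| .$$
By Cauchy–Schwarz twice, the double integral is at most $\|w(\cdot,t)\|\,\|w(\cdot,t')\|\,\Theta^{1/4}$ in modulus, where
$$\Theta=\int G(a,c)G(a',c)G(a,c')G(a',c')\,da\,da'\,dc\,dc'\ge0 .$$
By Hölder's inequality, our bound is at most $C(\eta\delta)^{-1}\sup_{t,t'}(E\Theta)^{1/4}$.

The integrand of $\Theta$ involves eight tubes. Two lie along each of four edges of the tetrahedron with vertices $(a,t),(a',t),(c,t'),(c',t')$.

In a fixed nondegenerate tetrahedron, two distinct interior points on each of four edges are in convex position, because each edge is a face. In our case their relative positions along an edge stay away from each other and from its endpoints. By compactness, convex position survives all perturbations smaller than some constant.

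Our tetrahedron is an affine image of a fixed one, under a map whose linear part has columns $(a'-a,0)$, $(c'-c,0)$ and $(c-a,t'-t)$. Suppose that its least singular value exceeds $C\delta$, with $C$ large. Applying a left inverse shows that any eight points, one from the $\delta$-neighborhood of each tube, are in convex position. By Lemma 3(b) and mollification, the integrand then has mean zero.

Since $t'-t$ is bounded below, the least singular value can be $O(\delta)$ only if one of $a'-a$ and $c'-c$ lies within $O(\delta)$ of the line spanned by the other in $\mathbb R^{d-1}$. Such quadruples have measure $O(\delta^{d-2})$, and the mean of the integrand is bounded everywhere. Hence $E\Theta=O(\delta^{d-2})$. The final bound is $C\eta^{-1}\delta^{(d-6)/4}$, which tends to zero. ∎

**Proof of Theorem 3.** Let $\mathcal I$ be the translation-invariant $\sigma$-field of $W$, and put $\Gamma(f,g)=E[W(f)W(g)\mid\mathcal I]$.

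*Step 1: $\Gamma(f,f)=V\|f\|^2$ for a random variable $V$.* Let $f,g$ be test functions supported in balls of radius $|x-x'|/4$ around distinct points $x,x'$. Take $e\perp x-x'$ with $|e|=|x-x'|$. For integers $j\ne j'$, any points from the supports of $f_{je},g_{je},f_{j'e},g_{j'e}$ are in convex position. By Lemma 3(b), the products $W(f_{je})W(g_{je})$ are orthogonal, so their averages tend to zero in $L^2$. Each has conditional mean $\Gamma(f,g)$, whence $\Gamma(f,g)=0$.

By partitions of unity and $L^2$ continuity, $\Gamma(Q,Q')=0$ for nonoverlapping cubes. So $\Gamma(Q,Q)$ is additive and translation invariant, and equals $V|Q|$ on dyadic cubes. The claim follows, with $EV=1$.

*Step 2: $V=1$.* Choose $(x,h)$ uniformly and independently of $W$, and put $Z_j=Z([j,j+1])$. This sequence is stationary, and sums of $n$ consecutive terms are $\mathcal N(0,n)$. Let $p_k$ denote the power sums of $Z_1/\sqrt n,\dots,Z_n/\sqrt n$. By Step 1, $E[p_2\mid\mathcal I]=V$, so
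$$\operatorname{Var}V\le\operatorname{Var}p_2.\tag{14}$$

Let $\delta\to0$ along a sequence for which $(Z_j)$ converges in law. All mixed moments converge. The limit, still written $(Z_j)$, is stationary, has the same normal partial sums, and satisfies (14) for every $n$. By Lemma 5, the product of any four distinct terms has mean zero.

Let $\mathcal J$ be its shift-invariant $\sigma$-field, and let $q=E[Z_0^2\mid\mathcal J]$. The orthogonality argument of Step 1 gives $E[Z_0Z_k\mid\mathcal J]=0$ for $k\ne0$. Therefore $E[p_1^2\mid\mathcal J]=q$. As $n\to\infty$, we have $p_2\to q$ and $p_3,p_4\to0$ in $L^2$. Since $Ee_4=0$, (9) yields
$$0=\lim E(p_1^4-6p_1^2p_2+3p_2^2)=3-3Eq^2 .$$
As $Eq=1$, it follows that $q=1$. So $\operatorname{Var}p_2\to0$, and (14) gives $V=1$.

*Step 3.* The law of $W_{b,y}$ does not depend on $y$. After passing to a subsequence of block sizes, there is thus only one scaling limit. By the mean ergodic theorem, $\Gamma(f,f)=\|f\|^2$ is an $L^1$ limit of convex combinations of the variables $W(f_z)^2$. This is (13), and the proof of Theorem 1 applies. ∎

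**Proof of Corollary 1.** Lemma 1 verifies the hypotheses of Theorem 1 or Theorem 3. For $\tilde X^*$, put $\tilde U(y)=\sqrt{|B|}(\bar X_{B(y)}-\mu)$. On the event $|N(B(y))/(\lambda|B|)-1|\le\eta<1/2$, we have $|\tilde U-U/\lambda|\le C\eta|U|$. The complementary event has exponentially small probability in $|B|$. Given $N$, the second moments of $\tilde U$ and $U$ are at most $C|B|$ and $CN(B(y))^2/|B|$ respectively. Hence $\sup_y\|\tilde U(y)-U(y)/\lambda\|_2\to0$. Now use (12), the relation $E^*U=\sqrt{|B|}\,M(w)/|K^\circ|=o_P(1)$, and Lindeberg's theorem. ∎

### 6.4 Proof of Theorem 4

In this subsection $G$ denotes standard Gaussian white noise.

**Lemma 6** *There is a stationary, centered linear process $W$ on $L^2(\mathbb R^d)$ with $EW(f)^2=\|f\|^2$ and $Ee^{W(f)}\le e^{\|f\|^2}$, such that $W(P)$ is normal for every rectangle $P$. Its law is a mixture that gives positive weight to the law of $AG$, where $A\in(0,1)$ is a random variable independent of $G$.*

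**Proof.** *An orthonormal system.* Let $\theta=1/(4d)$, and let $m$ be a large multiple of $4d$. Let $\ell$ be the continuous trapezoid supported on $[0,\theta]$ that equals $1$ on $[1/m,\theta-1/m]$, and let $r=\ell(\cdot-1+\theta)$. Put $\varphi=-\ell'/\sqrt{2m}$ and $\psi=r'/\sqrt{2m}$.

On each axis, independently, take nested partitions into intervals of lengths $m^{k+\omega}$, $k\in\mathbb Z$. Here $\omega$ is uniform on $[0,1]$, and the partitions are stationary given $\omega$. For a product $J$ of such intervals, let $\varphi_J$ and $\psi_J$ be the normalized copies of $\varphi^{\otimes d}$ and $\psi^{\otimes d}$ on $J$. These functions are orthonormal, since $\varphi$ and $\psi$ have disjoint supports and mean zero, and are constant between multiples of $1/m$.

A rectangle $P$ has nonzero inner product with both $\varphi_J$ and $\psi_J$ only if, on every axis, its endpoints have relative positions $u_i\in(0,\theta)$ and $v_i\in(1-\theta,1)$ in $J$. Say then that $J$ *catches* $P$. At most one $J$ does so. On the event that one does, $(u,v)$ has density $\prod_i((v_i-u_i)\log m)^{-1}$, whatever $P$ is. The two inner products, divided by $\sqrt{|P|}$, are $\gamma\alpha$ and $\gamma\beta$, where
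$$\alpha=\prod\ell(u_i),\qquad\beta=\prod r(v_i),\qquad\gamma=\prod\big(2m(v_i-u_i)\big)^{-1/2}\in[\gamma_0,\sqrt2\gamma_0],$$
with $\gamma_0=(2m)^{-d/2}$.

*The coefficients.* For $0<y\le1/2$, let $\nu_y^\pm$ be the centered normal law of a pair $(\zeta,\zeta')$ with $\operatorname{Var}(s\zeta+t\zeta')=s^2+t^2-y^2(s\pm t)^2$. Let $\nu_0$ be the standard normal law on $\mathbb R^2$, and let $\pi$ have density proportional to $y^{-1/2}$ on $(0,1/2]$. Since $\nu_y^+\le\sqrt2\,\nu_0$,
$$\nu=\nu_0+\tfrac12\int(\nu_y^--\nu_y^+)\,\pi(dy)$$
is a probability law. Its marginals are standard normal.

Form $W'$ from white noise by replacing its coefficient pairs on $(\varphi_J,\psi_J)$ with independent pairs of law $\nu$. By Cauchy–Schwarz, $Ee^{s\zeta+t\zeta'}\le e^{s^2+t^2}$, so $Ee^{W'(f)}\le e^{\|f\|^2}$. Only a catching $J$ contributes a nonnormal term to $W'(P)$. Therefore $W'(P)/\sqrt{|P|}$ has law
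$$\mathcal N(0,1)+\int\mathcal N(0,1-x^2)\,(\rho^--\rho^+)(dx),\tag{15}$$
where $2\rho^\pm$ is the law of $y\gamma|\alpha\pm\beta|$, with $y\sim\pi$, restricted to the catching event.

*For large $m$, $\rho^-\le\rho^+$ on $(0,\infty)$.* Up to a common factor, the two densities at $x>0$ are
$$E\big[(\gamma|\alpha\pm\beta|)^{-1/2}\,;\ \gamma|\alpha\pm\beta|\ge2x\big],$$
where $E$ is conditional on catching. For $x>\gamma_0$, the density of $\rho^-$ is zero. Let $x\le\gamma_0$. The event $\alpha=\beta=1$ has probability $1-O(1/m)$, so the expression for $\rho^+$ is at least $(3\gamma_0)^{-1/2}(1-O(1/m))$.

Outside that event some coordinate, say $u_1$, lies on a sloping side of its trapezoid. The conditional density of $(u,v)$ is within a factor $2$ of uniform. Also $\int_0^1|cz-\beta|^{-1/2}dz\le3c^{-1/2}$ for $c>0$, and $\prod_{i\ge2}\ell(u_i)^{-1/2}$ has bounded mean. Hence the expression for $\rho^-$ is $O(\gamma_0^{-1/2}/m)$, which proves the claim.

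*The mixture.* Let $\rho$ be the positive measure $\rho^+-\rho^-$ on $(0,1)$. Its mass is $\delta=\rho^-(\{0\})>0$. Let $W=W'$ with probability $1/(1+\delta)$. Otherwise let $W=\sqrt{1-x^2}\,G$, with $x\sim\rho/\delta$. By (15), $W(P)\sim\mathcal N(0,|P|)$.

Finally, reflect each coordinate independently with probability $1/2$. The covariance between cells of a cubic lattice is then even in each coordinate of the lag, and so is determined by the variances of rectangles. It therefore agrees with that of white noise, which gives $EW(f)^2=\|f\|^2$. ∎

**Proof of Theorem 4.** Cut each axis at the points of an independent Poisson process of rate $1/T$, and use an independent copy of $W$ in each resulting cell. The new process $W^T$ is stationary, has the same covariance and exponential bound, and is normal on rectangles. Its restrictions to a bounded set and to the translate of that set by $t$ become independent as $\min_i|t_i|\to\infty$. This property passes to all the stationary fields claimed below to lie in $\mathcal R_d$, so they are ergodic.

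*The candidate field.* Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $\pi/2$ on $[1,\infty)$. Let $L_1=0$ and $L_{j+1}\ge L_j+j$. For frequencies $\xi\in\mathbb R^d$, put
$$\omega_j=\chi\big((\log|\xi|^{-1}-L_j)/j\big),\qquad g_j=\sin\omega_j,\qquad w_j=\sin\omega_j\cos\omega_{j+1}.$$
Then $w_j^2=g_j^2-g_{j+1}^2$. Let $k_j$ and $h_j$ have Fourier transforms $w_j$ and $g_j$. Take independent $W_j\sim W^{T_j}$ and an independent centered Gaussian field $Z$ with covariance $e^{-\pi|t|^2}$. Let $X$ be a measurable version of
$$X=Z+\sum_jk_j*W_j .$$
It has all moments, and its covariance is a Schwartz function with $\int R=2$. This covariance, and hence $\sigma^2$, does not depend on $L_2,L_3,\dots$ or on the $T_j$.

Let $P$ be a rectangle with shortest side $s\to\infty$. Under the probability measure proportional to $|\hat1_P(\xi)|^2d\xi$, the variable $\log(s|\xi|)$ is tight. For small $|\xi|$, the vector $(w_j(\xi))_j$ has unit length, and its derivative in $\log|\xi|$ tends to zero as $\xi\to0$. Writing $w_j(1/s)$ for the value at $|\xi|=1/s$, Plancherel's theorem gives
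$$\int_PX=\int_PZ+\sum_jw_j(1/s)\,W_j(P)+o_{L^2}(\sqrt{|P|}).$$
The main term is exactly normal. Thus $X\in\mathcal R_d$.

*The competing fields.* For $0<a<1$, put
$$X^{j,a}=Z+\sum_{i<j}k_i*W_i+a\,h_j*G .$$
The middle sum has no spectrum near the origin, and the other terms are Gaussian. So $X^{j,a}\in\mathcal R_d$. Its covariance integrates to $1+a^2$, and its variance is at most that of $X$. Its asymptotic variance is therefore at most $\sigma^2-(1-a^2)$.

*The diagonal argument.* By Lemma 6 there are $\kappa,\eta>0$ such that, with probability $\kappa$, $W$ has the form $AG$ with $A^2\le1-2\eta$. Suppose that $\hat\sigma_n^2$ is consistent throughout $\mathcal R_d$, and that $L_1,\dots,L_j$ and $T_1,\dots,T_{j-1}$ have been chosen. By dominated convergence, there is an $n_j\ge j$ such that
$$P(\hat\sigma_{n_j}^2<\sigma^2-\eta)\ge3/4\quad\text{under }X^{j,A}.$$
The same event has probability at least $3\kappa/4$ under
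$$X'=Z+\sum_{i<j}k_i*W_i+h_j*W .$$

Couple this $W$ with the copy used by $W_j$ in the cell containing the origin. As $T_j,L_{j+1}\to\infty$, we have $\sup_{t\in K_{n_j}}\|X(t)-X'(t)\|_2\to0$, uniformly in all later choices. Indeed, that cell grows to fill $\mathbb R^d$, and
$$\|w_j-g_j\|^2+\sum_{i>j}\|w_i\|^2\le Ce^{-dL_{j+1}}.$$

Given the sampling points, both vectors of marks contain the same independent, nonsingular Gaussian summand from $Z$. The laws of the two marked samples therefore approach each other in total variation. Fix $T_j$ and $L_{j+1}$ so that their distance is at most $\kappa/4$.

The resulting field $X\in\mathcal R_d$ has $P(\hat\sigma_{n_j}^2<\sigma^2-\eta)\ge\kappa/2$ for every $j$. This contradicts consistency. ∎
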